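# UTILIZING RESPONSES AND THEIR RANKS IN RANDOM FUNCTION REGRESSION: THE MINIMAX EXPONENT OF INTEGRATED ERROR UNDER INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extreme responses in regression are usually truncated or downweighted, but they can also be smoothed over wider windows. This work finds what can be gained when each response is the value of a random function at an independent $d$-dimensional design point, and the Hölder norm of order $s$ of that function has a bounded moment of order $p\in(1,2)$. The design density is equally smooth and bounded below, and error is measured on an interior cube. For all $d$, $s$ and $p$, the minimax $L^1$ error and root mean integrated squared error are $n^{-\alpha+o(1)}$, where

$$\alpha=\frac{s(p-1)}{sp+\big(d(p-1)-r(2-p)\big)_+},\qquad r=\min\Big\{s,\ p+1+\frac{(d-1)(s-1)_+}{2s}\Big\}.$$

This is polynomially faster than the usual rate for infinite variance regression. Over a wide range it is just the slower of the Gaussian regression rate and the rate for estimating a single mean. Outside that range a third, strictly slower rate appears. For $s=2$, a Nadaraya-Watson estimator whose bandwidths are the power $-1/(4+d)$ of smoothed response ranks attains the minimax $L^1$ rate without knowledge of $p$, apart from a logarithm at one value of $p$.

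## CHAPTER I. LITERATURE REVIEW

### 1.1 Kernel Regression with Variable Bandwidths

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)$, with $X\in\mathbb R^d$, and that $g(x)=\mathrm E[Y\mid X=x]$ is to be estimated. Write $K_b(t)=b^{-d}K(t/b)$. If each observation has its own bandwidth, the estimator of Nadaraya (1964) and Watson (1964) becomes

$$\frac{\sum_i K_{h_i}(X_i-x)Y_i}{\sum_i K_{h_i}(X_i-x)}.\tag{I.1}$$

For $d=1$, Kaukis (2016) took $h_i$ proportional to the square root of the rank of $X_i$. In his equation (III.5) he observed that the rank of $Y_i$ could be used instead. He left that estimator for future study, and he asked which function of the ranks, and in particular which power, is best.

The closest analyzed method is that of Cheng and Hall (2002), who scale each bandwidth by a power of the absolute residual. For normal and double exponential errors they reduce the asymptotic variance by a constant factor. In image rendering, Rushmeier and Ward (1994) proposed spreading extreme values over wider regions instead of removing them.

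### 1.2 Regression with Heavy Tails

With normal errors and $g$ of smoothness $s$, the optimal integrated error has order $n^{-s/(2s+d)}$ (Stone 1982). With only a moment of order $p\in(1,2)$, even a single mean cannot be estimated faster than $n^{-(1-1/p)}$ (Devroye et al. 2016). Regression with heavy tails is studied by Han and Wellner (2019), Fan, Gu, and Zhou (2024), Ding, Li, and Xue (2025), and Li and Neykov (2026), among others.

For $D$ parameters, Baraud and Maillard (2025) obtain a stochastic error of order $(D/n)^{1-1/p}$. Tajdini et al. (2026) show that this order is optimal in linear regression. Taking $D=b^{-d}$ and balancing against a bias $b^s$ gives the usual infinite variance rate $n^{-\alpha_0}$, where

$$\alpha_0=\frac{s(p-1)}{sp+d(p-1)}.\tag{I.2}$$

This calculation uses the smoothness of the mean only. At the other extreme, Zhao and Yang (2023) recover classical rates in location-scale models with a regular error density. The model considered next lies between these two.

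### 1.3 Random Function Regression

Let $I=[-1,2]^d$, $J=[0,1]^d$, $s>0$ and $\ell=\lceil s\rceil-1$. The norm $\|G\|_{C^s}$ is the largest of the suprema on $I$ of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of the derivatives of order $\ell$. Fix $1<p<2$, $L>0$ and $0<\kappa\le 3^{-d}$. The class $\mathcal P(s,p,L)$ is defined by the following assumptions.

1. $Y=H(X)$, where $H$ is an unobserved random function independent of $X$.
2. $X$ has a density $f$ on $I$, with $f\ge\kappa$ and $\|f\|_{C^s}\le1/\kappa$.
3. $\mathrm E\|H\|_{C^s}^p\le L^p$.

Then $g=\mathrm EH$ and $\|g\|_{C^s}\le L$. Additive errors correspond to $H=g+\epsilon$, with no density or symmetry required of $\epsilon$. Smooth location-scale and random coefficient models are also included. The structure is that of nonseparable regression (Matzkin 2003), and of functional data with one observation per curve, whose finite variance theory is given by Cai and Yuan (2011).

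Define

$$\gamma=1-\frac1p,\qquad r^*=p+1+\frac{(d-1)(s-1)_+}{2s},\qquad r=\min(s,r^*),$$

$$\beta=\gamma(2r+d)-r,\qquad \alpha=\frac{\gamma s}{s+\beta_+}.$$

This is the exponent in the abstract. Norms $\|\cdot\|_q$ and inner products are taken over $J$ unless indicated. The positive constants $c$ and $C$ may change from line to line. They depend only on the parameters of the class and on fixed auxiliary choices.

**Theorem 1.3.1.** *Let $d\ge1$, $s>0$ and $1<p<2$. For every $\varepsilon>0$ and all large $n$,*

$$\frac{c\,n^{-\alpha}}{\log n}\le\inf_{\hat g}\sup_{\mathcal P(s,p,L)}\mathrm E\|\hat g-g\|_1\le\inf_{\hat g}\sup_{\mathcal P(s,p,L)}\big(\mathrm E\|\hat g-g\|_2^2\big)^{1/2}\le C_\varepsilon n^{-\alpha+\varepsilon},$$

*where the infima are over all estimators.*

Chapter II treats a rank weighted kernel estimator for $s=2$. Chapters III and IV prove the upper and lower bounds of Theorem 1.3.1. Both use the largest powers of two $b_0$ and $T_0$ such that

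$$b_0\le n^{-\gamma/(s+\beta)},\qquad T_0\le b_0^{-(s-r)/(p-1)}.$$

Here $s+\beta>0$ and $T_0\ge1$. Substitution gives

$$nT_0^{-p}\asymp b_0^{-(2r+d)},\qquad \frac{T_0^{2-p}}{nb_0^d}\asymp b_0^{2s},\qquad n^{-\alpha}\asymp n^{-\gamma}b_0^{-\beta_+}\asymp\max(n^{-\gamma},b_0^s).\tag{I.3}$$

## CHAPTER II. KERNEL REGRESSION WEIGHTED BY RESPONSE RANKS

Put $\langle y\rangle=\sqrt{1+y^2}$ and

$$S(y)=1+\sum_{j=1}^n\frac{\langle Y_j\rangle^2}{\langle Y_j\rangle^2+\langle y\rangle^2},\qquad h(y)=\tfrac12S(y)^{-1/(4+d)}.$$

The $j$th term is near one if $\langle Y_j\rangle$ is much larger than $\langle y\rangle$, and near zero if it is much smaller. Thus $S(Y_i)$ is a smoothed rank of $|Y_i|$, counted from the top. An observation with smoothed rank $k$ receives the usual bandwidth for a sample of size $k$. The estimator is (I.1) with a floor on the denominator:

$$\hat g_R(x)=\frac{\sum_iK_{h(Y_i)}(X_i-x)Y_i}{\max\{n\kappa,\ \sum_iK_{h(Y_i)}(X_i-x)\}}.\tag{II.1}$$

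The kernel $K$ is a smooth symmetric probability density supported in the unit ball. The estimator depends on neither $p$ nor $L$.

### 2.1 Statistical Properties

Since $f\ge\kappa$ and $|g|\le L$, any estimators $\hat m$ of $fg$ and $\hat f$ of $f$ satisfy

$$\Big|\frac{\hat m}{\max(\hat f,\kappa)}-g\Big|\le\kappa^{-1}\big(|\hat m-fg|+L|\hat f-f|\big).\tag{II.2}$$

**Theorem 2.1.1.** *Let $d\ge1$, $1<p<2$ and $n\ge2$. Let $\Delta_n=n^{-\min\{2/(4+d),\,\gamma\}}$, multiplied by $\log n$ if $p=(4+d)/(2+d)$. Then*

$$\sup_{\mathcal P(2,p,L)}\mathrm E\|\hat g_R-g\|_1\le C\Delta_n.$$

*Proof.* Let $v(y)$ be either $1$ or $y$, and put $\Gamma(t,y)=v(y)K_{h(y)}(t)$. Let $P_n$ denote the sample average. Let $P$ denote expectation over a new copy $(X,H,Y)$ with the function $h$ held fixed. By (II.2), it is enough to bound the expected $L^1$ norms of the bias $P\Gamma(X-\cdot,Y)-f\,\mathrm Ev(H)$ and of the fluctuation $(P_n-P)\Gamma(X-\cdot,Y)$.

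*The bias.* Let $\Sigma(y)=\sum_j\langle Y_j\rangle^2/(\langle Y_j\rangle^2+\langle y\rangle^2)^2$. Then $S'=-2y\Sigma$, $|S''|\le6\Sigma$ and $\Sigma\le S/\langle y\rangle^2$. Hence $h$ is even and nondecreasing in $|y|$, and

$$\langle y\rangle|h'|\le Ch,\qquad \langle y\rangle|h''|\le C\big(|h'|+h/\langle y\rangle^2\big).$$

Put $\rho=h|h'|+h^2/\langle y\rangle^2$. Since $\int|t|^2|\partial_b^kK_b(t)|\,dt\le Cb^{2-k}$ for $k\le2$,

$$\int|t|^2|\Gamma|\,dt\le C\langle y\rangle h^2,\quad\int|t|^2|\partial_y\Gamma|\,dt\le Ch^2,\quad\int|t|^2|\partial_y^2\Gamma|\,dt\le C\rho.\tag{II.3}$$

Fix $H$, and let $N=\|H\|_{C^2}$ and $F_t(x)=f(x)\Gamma(t,H(x))$. For all $x$, $\int F_t(x)\,dt=f(x)v(H(x))$ and $\int tF_t(x)\,dt=0$. The contribution of $H$ to the bias is therefore

$$B_H(x)=\int\big[F_t(x+t)-F_t(x)-t\cdot\nabla F_t(x)\big]\,dt.$$

Only $|t|\le1/2$ contributes, and $\nabla F_t$ is Lipschitz. With $J'=[-\frac12,\frac32]^d$, the integral form of Taylor's remainder and (II.3) give

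$$\|B_H\|_1\le C\int_{J'}\big[(1+N)h(H)^2+\rho(H)|\nabla H|^2\big].$$

The last term appears to require a second moment of $N$. To avoid this, let $\Psi(y)=\int_0^y\rho$. The monotonicity of $h$ gives $|\Psi|\le3h^2$. Take a smooth $\zeta\ge0$ that equals one on $J'$ and is supported in the interior of $I$. Integration by parts gives

$$\int\zeta\rho(H)|\nabla H|^2=-\int\Psi(H)\operatorname{div}(\zeta\nabla H)\le CN\int_Ih(H)^2.$$

Since $f\ge\kappa$, the expected norm of the bias is at most

$$C\,\mathrm E[(1+N)h(Y)^2]\le C\big(\mathrm E\,h(Y)^{2/\gamma}\big)^\gamma,$$

by Hölder's inequality. Let $R=1+\#\{j:|Y_j|\ge|Y|\}$. Then $S(Y)\ge R/2$, and exchangeability gives $\Pr(R\le k)\le k/(n+1)$. The last display is thus at most

$$C\Big(\frac1{n+1}\sum_{k=1}^{n+1}k^{-2/((4+d)\gamma)}\Big)^\gamma\le C\Delta_n.$$

*The fluctuation.* Responses with $\langle Y\rangle^p>n$ contribute at most $2\mathrm E[\langle Y\rangle1\{\langle Y\rangle^p>n\}]\le Cn^{-\gamma}$. For the other responses, write

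$$K_{h(y)}=K_{1/2}-\int_{b_*}^{1/2}1\{h(y)\le b\}\,\partial_bK_b\,db,\qquad b_*=\tfrac12(n+1)^{-1/(4+d)}.$$

Note that $\mathrm E[\langle Y\rangle^21\{\langle Y\rangle^p\le u\}]\le Cu^{1-2\gamma}$. A variance bound then shows that the term $K_{1/2}$ contributes at most $Cn^{-\gamma}$. For the integral, define

$$Z_b(u)=\sup_{u'\le u}\big\|(P_n-P)\big[v(Y)1\{\langle Y\rangle^p\le u'\}\,b\,\partial_bK_b(X-\cdot)\big]\big\|_2.$$

Symmetrize, order the sample by $|Y_i|$, and apply Doob's inequality to the signed partial sums. This gives $\mathrm EZ_b(u)^2\le Cu^{1-2\gamma}/(nb^d)$.

Let $W=\sum_j\langle Y_j\rangle^p\ge n$. If $\langle y\rangle^p\le n$, then $S(y)\le2W/\langle y\rangle^p$. So the set $\{h(y)\le b,\ \langle y\rangle^p\le n\}$ has the form $\{\langle y\rangle^p\le u'\}$ with $u'\le CWb^{4+d}$. The event $2^i\le W/n<2^{i+1}$ has probability at most $C2^{-i}$. By the Cauchy-Schwarz inequality,

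$$\mathrm EZ_b(CWb^{4+d})\le C\sum_{i\ge0}2^{-i/2}\frac{(2^inb^{4+d})^{1/2-\gamma}}{(nb^d)^{1/2}}\le Cn^{-\gamma}b^{2-\gamma(4+d)}.$$

Integrating against $db/b$ over $[b_*,1/2]$ gives $C\Delta_n$. □

When $s=2$, one has $r=2$. Theorem 4.2.1 will then show that $\Delta_n$ is the minimax $L^1$ rate, except possibly for its logarithm.

## CHAPTER III. LAYERED ESTIMATION

For general $s$, the responses will be separated into layers according to their size. A layer may be rougher than $g$, because a very steep function takes moderate values on a thin neighborhood of its zero set. Each layer will be smoothed at its own bandwidth, and a sparse correction will account for these neighborhoods.

For a power of two $t\le1$, a *$t$-cube* is a cube of the grid of side $t$ in $J$. Write $\operatorname{osc}_QG=\sup_QG-\inf_QG$.

### 3.1 Approximation of a Layer

The first lemma limits how often a smooth function can cross a level steeply. The reduction to Taylor polynomials follows an idea of Yomdin (1983).

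**Lemma 3.1.1.** *Let $s>1$, $\vartheta=1/(s-1)$, $\|G\|_{C^s}\le N$, $V>0$ and $y\in\mathbb R$. The $t$-cubes $Q$ with $\inf_Q|G-y|\le V\le\operatorname{osc}_QG$ have total volume at most $C(Nt^s/V)^\vartheta$.*

*Proof.* Only bounds on derivatives of positive order will be used, so take $y=0$. It is enough to treat cubes with $\operatorname{osc}_QG<2V$, since that bound can be summed over $V,2V,4V,\dots$. It may also be assumed that $Nt^s/V$ is below a small constant, as otherwise the claim is trivial.

Fix finitely many unit vectors $e$ such that, for each $k\le\ell$, the operators $\partial_e^k$ span all partial derivatives of order $k$. On a cube under consideration, $|G|\le3V$. The Taylor expansion about any of its points has remainder at most $V/4$ on the cube, so some term of positive order reaches $cV$. The cube is therefore covered by the sets

$$E_{e,k}=\{x\in J:|G(x)|\le3V,\ |\partial_e^kG(x)|\ge A_k\},\qquad A_k=cVt^{-k},\quad1\le k\le\ell.$$

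Suppose that $E_{e,k}$ is not empty, so that $A_k\le CN$. Any segment in $J$ parallel to $e$ can be cut into at most

$$C(N/A_k)^{1/(s-k)}\le Ct^{-1}(Nt^s/V)^\vartheta$$

pieces, on each of which $\partial_e^kG$ is within $A_k/4$ of a polynomial of degree at most $\ell-k$. Within a piece, the set where this polynomial has modulus at least $3A_k/4$ consists of a bounded number of intervals. These intervals cover the points of $E_{e,k}$, and $|\partial_e^kG|\ge A_k/2$ on them.

The standard sublevel estimate states that if $|u^{(k)}|\ge A$ on an interval, then $\{|u|\le V\}$ has measure at most $C_k(V/A)^{1/k}$ there (Carbery, Christ, and Wright 1999). Each of the intervals thus meets $E_{e,k}$ in length at most $Ct$. Summing over the pieces and applying Fubini's theorem gives the claim. □

Fix a smooth even $\eta$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\phi(y)=y\{\eta(y)-\eta(2y)\}$, which vanishes unless $1/2\le|y|\le2$.

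Fix $\delta\in(0,1)$, on which constants in this chapter may depend, and put $M=\lceil s/\delta\rceil$. For a power of two $b\le1$, let $\tau=b^\delta$. Let $\Pi_b$ be the orthogonal projection onto functions that are polynomials of degree at most $M\ell$ on every $b$-cube, and let $\Pi_b^\perp=\mathrm{Id}-\Pi_b$. These operators act separately on each $b$-cube and are bounded there in the supremum norm.

Let $\mathcal Q(A)$ consist of the polynomials of degree at most $\ell$ whose coefficients, about the center of some $t$-cube with $t\ge b$, are multiples of $b^s$ of modulus at most $A$. The dictionary $\mathcal D_b$ consists of the functions

$$u=1_Q\,\Pi_b^\perp\big[q_1\phi(P_1)-q_2\phi(P_2)\big],$$

where $Q$ is a $t$-cube with $t\ge b$, $P_1,P_2\in\mathcal Q(b^{-s})$ and $q_1,q_2\in\mathcal Q(1/\kappa)$. These are smooth relatives of the surflets of Chandrasekaran et al. (2009). They satisfy $\|u\|_\infty\le C$, and $\log|\mathcal D_b|\le C\log(2/b)$. Each is given the cost

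$$w(u)=\|u\|_2+b^{r+d/2}.$$

**Lemma 3.1.2.** *There is a constant $c_1\ge1$, independent of $\delta$, with the following property. If $f$ satisfies assumption 2 and $N=\|G\|_{C^s}<\infty$, then there is a finite, possibly empty, list of $u_i\in\mathcal D_b$ such that*

$$\Big\|\Pi_b^\perp(f\phi(G))-\sum_iu_i\Big\|_2\le C\tau^{-c_1}N^pb^r,\qquad\sum_iw(u_i)\le C\tau^{-c_1}N^pb^{r-d/2}.$$

*Proof.* If $N<1/2$, then $\phi(G)=0$. So assume that $N\ge1/2$, which gives $N\le2N^p$. The empty list works if $s\le1$, since then $\|\Pi_b^\perp(f\phi(G))\|_2\le CNb^s$. It also works if $Nb^s\ge c_2\tau^s$, for a small constant $c_2\le1/2$, since that norm is bounded.

In the remaining case, let $a$ be the largest power of two with $Na^s\le c_2$. Then

$$b\le a\le1,\qquad Na^s\asymp1,\qquad b/a\le2\tau.$$

For powers of two $t\in[b,a]$, let $G_t$ and $f_t$ be the piecewise Taylor polynomials of degree $\ell$ at the centers of the $t$-cubes. Round their coefficients toward zero to multiples of $b^s$. On each cube,

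$$|G-G_t|+|f-f_t|\le CNt^s,\qquad|\nabla(G-G_t)|\le CNt^{s-1}.$$

Choose $c_2$ so that $|G-G_t|\le1$. Put $F_t=\Pi_b^\perp(f_t\phi(G_t))$ and $F_{2a}=0$. The list consists of the functions $u_Q=1_Q(F_t-F_{2t})$, for all $t$-cubes $Q$ with $b\le t\le a$. Their sum is $F_b$, which is within $CNb^s$ of $\Pi_b^\perp(f\phi(G))$. This proves the first bound.

Call a $b$-cube *rough* if $\inf|G|\le3$ and $\operatorname{osc}G\ge\tau$ on it. Let $R$ be the union of the rough cubes, and let $R'$ be the union of the $a$-cubes that contain one.

On a $b$-cube that is not rough, either $\phi(G_t)=0$ or

$$\operatorname{osc}G_t\le\tau+CNa^{s-1}b\le C\tau.$$

In the second case, expanding $\phi$ to degree $M-1$ shows that $f_t\phi(G_t)$ is within $C\tau^M\le Cb^s$ of a polynomial of degree at most $M\ell$. Also, $|F_t-F_{2t}|\le CNt^s$ everywhere. Hence $|u_Q|\le C(Nt^s1_R+b^s)$.

At most $|R'|t^{-d}$ of the $t$-cubes contain a rough cube. The Cauchy-Schwarz inequality now gives

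$$\sum_{t\text{-cubes }Q}w(u_Q)\le CNt^{s-d/2}\sqrt{|R||R'|}+Cb^{r-d/2}.\tag{III.1}$$

There are at most $C\tau^{-1}$ values of $t$, and the first term is largest at $t=b$ or $t=a$. At $t=b$ it is at most $CNb^{s-d/2}$, as required. It remains to bound $a^{-d/2}\sqrt{|R||R'|}$.

Put $z=Nb^s\le1$, so that $b/a\asymp z^{1/s}$. Lemma 3.1.1, applied with $t=b$, $V=\tau$ and $O(1/\tau)$ values of $y$, gives

$$|R|\le C\tau^{-1-\vartheta}z^\vartheta.$$

On an $a$-cube $Q\subset R'$, one has $|\nabla G|\ge c\tau/b$ somewhere. Equivalence of norms on polynomials, applied to $G_a$, gives $a\sup_Q|\nabla G|\le C(\operatorname{osc}_QG+1)$. If $\tau a/b$ exceeds a large constant, it follows that $\operatorname{osc}_QG\ge c\tau a/b\ge1$. Lemma 3.1.1, with $t=a$, $V=c\tau a/b$ and $y\in\{-2,0,2\}$, then gives

$$|R'|\le C\tau^{-\vartheta}z^{\vartheta/s}.$$

If $\tau a/b$ is below that constant, this bound is trivial. Therefore

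$$a^{-d/2}\sqrt{|R||R'|}\le C\tau^{-1-\vartheta}b^{-d/2}z^\lambda,\qquad\lambda=\frac{d+\vartheta(s+1)}{2s}=\frac{r^*-p}{s-1}.$$

For $b^{-1}\le N\le b^{-s}$, one has $z^\lambda\le N^pb^r$. Indeed, both sides are monomials in $N$, and the inequality holds at both endpoints. If $N<b^{-1}$, then $R$ is empty unless $Nb\ge c\tau$, and in that case $z^\lambda\le b^{r^*-p}\le C\tau^{-p}N^pb^r$. Substitution into (III.1) completes the proof. □

### 3.2 Statistical Properties

A single layer will be estimated first. The last step of the proof is the convex aggregation argument of Juditsky and Nemirovski (2000).

**Lemma 3.2.1.** *Let $T\ge1$, $k=nT^{-p}\ge1$ and $m=T^pf\,\mathrm E\phi(H/T)$. For every $\varepsilon>0$ there is an estimator $\hat m$ such that, uniformly over $\mathcal P(s,p,L)$,*

$$\big(\mathrm E\|\hat m-m\|_2^2\big)^{1/2}\le C_\varepsilon k^{-r/(2r+d)+\varepsilon}.$$

*Proof.* Take a power of two $b\le1$ with $b\asymp k^{-1/(2r+d)}$. For $u$ vanishing outside $J$, put

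$$\Lambda(u)=k^{-1}\sum_{i=1}^n\phi(Y_i/T)u(X_i).$$

Its mean is $\langle m,u\rangle$. Its variance is at most $C\|u\|_2^2/k$, because $\Pr(\|H\|_{C^s}\ge T/2)\le CT^{-p}$ and $H$ is independent of $X$. If $(e_i)$ is an orthonormal basis of the range of $\Pi_b$, then $\hat v=\sum_i\Lambda(e_i)e_i$ satisfies

$$\mathrm E\|\hat v-\Pi_bm\|_2^2\le Cb^{-d}/k\le Cb^{2r}.$$

For $u\in\mathcal D_b$, the summands of $\Lambda(u)$ are bounded by $C/k$, and $w(u)\asymp\|u\|_2+k^{-1/2}$. Bernstein's inequality and a union bound give

$$\mathrm EZ\le Ck^{-1/2}\log(2/b),\qquad Z=\max_{u\in\mathcal D_b}\frac{|\Lambda(u)-\langle m,u\rangle|}{w(u)}.$$

Define the compact convex set

$$\mathcal U=\Big\{\sum_{u\in\mathcal D_b}\lambda_uu:\ \lambda_u\ge0,\ \sum_u\lambda_uw(u)\le B\Big\},\qquad B=C\tau^{-c_1}b^{r-d/2}.$$

Apply Lemma 3.1.2 to $G=H/T$, multiply by $T^p$, and take expectations. The list is an explicit measurable function of $G$, and $T^p\mathrm E\|G\|_{C^s}^p\le L^p$. For a sufficiently large constant in $B$, this produces $u^*\in\mathcal U$ with $\|u^*-\Pi_b^\perp m\|_2\le C\tau^{-c_1}b^r$.

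Let $\hat u$ minimize $\|u\|_2^2-2\Lambda(u)$ over $\mathcal U$. On $\mathcal U$, one has $|\Lambda(u)-\langle\Pi_b^\perp m,u\rangle|\le BZ$. Comparing $\hat u$ with $u^*$ gives

$$\|\hat u-\Pi_b^\perp m\|_2^2\le\|u^*-\Pi_b^\perp m\|_2^2+4BZ.$$

The expectation of the right side is at most $C\tau^{-2c_1}b^{2r}$. Take $\hat m=\hat v+\hat u$, with $\delta$ small enough that $c_1\delta/(2r+d)\le\varepsilon$. □

**Theorem 3.2.2.** *Let $d\ge1$, $s>0$, $1<p<2$ and $\varepsilon>0$. There is an estimator, depending on these parameters and on $L$ and $\kappa$, such that*

$$\sup_{\mathcal P(s,p,L)}\big(\mathrm E\|\hat g-g\|_2^2\big)^{1/2}\le C_\varepsilon n^{-\alpha+\varepsilon}.$$

*Proof.* Put $T_j=2^jT_0$ and $k_j=nT_j^{-p}$. Since $y=y\eta(y/T_0)+\sum_{j\ge1}T_j\phi(y/T_j)$,

$$fg=m_0+\sum_{j\ge1}T_j^{1-p}m_j,\qquad m_0=f\,\mathrm E[H\eta(H/T_0)],\qquad m_j=T_j^pf\,\mathrm E\phi(H/T_j).$$

Let $\hat m_0$ be the orthogonal series estimator of $\Pi_{b_0}m_0$ based on the values $Y_i\eta(Y_i/T_0)$. Their conditional second moments given $X_i$ are at most $CT_0^{2-p}$. By (I.3), the integrated variance of $\hat m_0$ is at most $Cb_0^{2s}$.

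For $j\ge1$, use Lemma 3.2.1 when $k_j\ge1$. When $k_j<1$, put $\hat m_j=0$ and use $\|m_j\|_\infty\le C$. Define

$$\hat m=\hat m_0+\Pi_{b_0}\sum_{j\ge1}T_j^{1-p}\hat m_j.$$

Now $\|\Pi_{b_0}^\perp(fg)\|_2\le Cb_0^s$, the projection is a contraction, and $T_j^{1-p}=(k_j/n)^\gamma$. Minkowski's inequality gives

$$\big(\mathrm E\|\hat m-fg\|_2^2\big)^{1/2}\le Cb_0^s+Cn^{-\gamma+\varepsilon}\sum_{j\ge1:\,k_j\ge1}k_j^{\beta/(2r+d)}+Cn^{-\gamma}.$$

By (I.3), the sum has $O(\log n)$ terms, each at most $Cb_0^{-\beta_+}$. The right side is therefore at most $Cn^{-\alpha+2\varepsilon}$.

The series estimator $\hat f$ of $\Pi_{b_0}f$ estimates $f$ with root mean integrated squared error at most $C\{b_0^s+(nb_0^d)^{-1/2}\}\le Cb_0^s$. Apply (II.2) and replace $\varepsilon$ by $\varepsilon/2$. □

## CHAPTER IV. LOWER BOUNDS

A perturbation of the mean will first be placed among the bounded responses. Steep functions will then be added that move it to responses of size $T_0$, where it is harder to detect, without changing the mean.

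### 4.1 Construction of the Perturbations

Fix an odd $u\in C_c^\infty(-1,1)$ with $|u|\le1$ and $\mu=\int yu(y)\,dy>0$. Put $u_t(y)=t^{-2}u(y/t)$, which has the same first moment, and let $v=u_2-u$. Also fix a nonzero $\psi$ that is the $d$th derivative of a function in $C_c^\infty(-1,1)$. Writing $\tilde v(\xi)=\int e^{i\xi y}v(y)\,dy$, one has $\tilde v(\xi)=O(|\xi|^3)$ and $\tilde\psi(\xi)=O(|\xi|^d)$ at zero.

The next lemma uses the relation between random lines and the Radon transform, as in Beran, Feuerverger, and Hall (1996).

**Lemma 4.1.1.** *There is a signed measure $\nu$ on $\mathbb R^2$, with $\int(1+|w|)^p\,d|\nu|(w)<\infty$, whose image under $w\mapsto w_1+w_2z$ has density $v(y)\psi(z)$ for every real $z$.*

*Proof.* Put $F(\xi,\zeta)=\tilde v(\xi)\psi(\zeta/\xi)$, with $F=0$ when $\xi=0$. This function is smooth away from the origin and is supported in $|\zeta|\le|\xi|$. Its derivatives of order $j\le3$ are $O(|\xi|^{3-j})$ near the origin and decay rapidly at infinity. So $F$ is continuous and has three square integrable weak derivatives.

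Since $F(-\xi,-\zeta)=\overline{F(\xi,\zeta)}$, it is the Fourier transform of a real function $q$ with $(1+|w|)^3q\in L^2(\mathbb R^2)$. Because $p<2$, the Cauchy-Schwarz inequality shows that $(1+|w|)^pq$ is integrable. Take $d\nu=q\,dw$. The image measure has Fourier transform $F(\xi,z\xi)=\tilde v(\xi)\psi(z)$. □

Write $b=b_0$ and $T=T_0$. If $r=s$, then $T=1$, and $a=b$ is taken. Otherwise $s>1$, and $a\in[b,1]$ is taken to be a power of two with $a\asymp b^{1/s}$. Put $m=(a/b)^{d-1}$.

Write $x=(x_1,x')$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^{d-1})$ with $0\le\varphi\le1$. For each grid cube $Q$ of side $a$ in $[0,1]^{d-1}$, let $\varphi_Q(x')$ be $\varphi$ rescaled to $Q$. For $e\in\{0,\dots,a/b-1\}^{d-1}$ and integers $|j|\le(d+2)/b$, define

$$z_{ej}(x)=\frac{x_1}b+\frac{e\cdot x'}a-j,\qquad\psi_{ejQ}=\psi(z_{ej}+\varphi_Q)-\psi(z_{ej}-\varphi_Q).$$

If $d=1$, there is one $e$ and one $Q$, and $\varphi_Q=1$. These functions are supported on thin plates in $m$ directions. Related systems of ridge functions are used by Candès (2003).

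Abbreviate $\iota=(e,j,Q)$. There are at most $Cb^{-d}$ indices. Any point lies in the supports of at most $Cm$ of the $\psi_\iota$, and their derivatives of order $k$ are $O(b^{-k})$.

**Lemma 4.1.2.** *There is a constant $c_0>0$ such that, for all real coefficients $\lambda_\iota$,*

$$\sum_\iota\|\psi_\iota\|_2^2=c_0m,\qquad\Big\|\sum_\iota\lambda_\iota\psi_\iota\Big\|_{L^2(\mathbb R^d)}^2\le Cmb^d\sum_\iota\lambda_\iota^2.$$

*Proof.* The range of $j$ includes every plate that meets $J$, and $1/b$ is an integer. Summing over $j$ and integrating first in $x_1$ gives the identity, with

$$c_0=\iint\big[\psi(z+\varphi(w))-\psi(z-\varphi(w))\big]^2\,dz\,dw>0.$$

For the inequality, the columns $\mathbb R\times Q$ can be treated separately, as can the two terms of $\psi_\iota$ on a column. Fix $Q$ and put $A_e(\xi)=\sum_j\lambda_{ejQ}\exp(ij\xi)$. Substitute $w=x'/a$ and $z=x_1/b\pm\varphi_Q(x')$, and apply Plancherel's identity in $z$. The squared norm of $\sum_{e,j}\lambda_{ejQ}\psi(z_{ej}\pm\varphi_Q)$ on the column becomes

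$$\frac{ba^{d-1}}{2\pi}\int|\tilde\psi(\xi)|^2\int_{Q/a}\Big|\sum_eA_e(\xi)\exp(-i\xi\,e\cdot w)\Big|^2dw\,d\xi.$$

Covering the unit cube $Q/a$ by whole periods bounds the inner integral by $(1+2\pi/|\xi|)^{d-1}\sum_e|A_e(\xi)|^2$. Moreover,

$$|\tilde\psi(\xi)|^2(1+2\pi/|\xi|)^{d-1}\le C/(1+\xi^2).$$

Parseval's identity for the periodic functions $A_e$ finishes the proof, since $ba^{d-1}=mb^d$. □

### 4.2 The Minimax Lower Bound

**Theorem 4.2.1.** *Let $d\ge1$, $s>0$ and $1<p<2$. Put $l_n=1$ if $r=s$ or $d=1$, and $l_n=\log n$ otherwise. For all large $n$,*

$$\inf_{\hat g}\sup_{\mathcal P(s,p,L)}\mathrm E\|\hat g-g\|_1\ge c\,n^{-\alpha}/l_n.$$

*Proof.* Take $X$ uniform on $I$. It is enough to construct models with $\mathrm E\|H\|_{C^s}^p\le C$, since all functions can then be multiplied by a constant.

First compare $H\equiv0$ with the model in which $H\equiv n^{1/p}$ with probability $1/(2n)$ and $H\equiv0$ otherwise. The samples can be coupled to agree with probability at least $1/2$, and the means differ by $n^{-\gamma}/2$. So the risk is at least $cn^{-\gamma}$. By (I.3), it remains to prove the bound $cb^s/l_n$.

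*The signals.* Let the $\omega_\iota$ be independent uniform signs, and put

$$\theta_\omega=\frac\sigma{\sqrt m}\sum_\iota\omega_\iota\psi_\iota,\qquad\sigma=\frac{c_*b^s}{l_n}.$$

The constant $c_*\le1$ is chosen at the end, and the constants $C$ below do not depend on it.

Let $\Omega$ be the event that, for every $k\le\ell+1$, all derivatives of $\theta_\omega$ of order $k$ are bounded on $I$ by $Cb^{s-k}$. If $r=s$ or $d=1$, then $m=1$ and this always holds. Otherwise, Hoeffding's inequality bounds the failure probability at one point by $C\exp(-c\log^2n)$. Apply it on a grid of mesh $b/m$, which has polynomially many points. Between grid points, use the deterministic bound $C\sigma\sqrt m\,b^{-k-1}$ on the next derivative. This shows that $\Pr(\Omega)\to1$. On $\Omega$, one has $\|\theta_\omega\|_{C^s}\le C$, and $|\theta_\omega|\le1/4$ for large $n$.

*The random functions.* For $\omega\in\Omega$, add the following three positive measures on functions.

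1. Let $\mathsf q(\theta,\cdot)$ be the quantile function of the density $\frac12+\theta u(y)$ on $[-1,1]$. It is smooth on $[-\frac14,\frac14]\times[0,1]$. Take the law of $x\mapsto\mathsf q(\theta_\omega(x),U)$, with $U$ uniform on $[0,1]$.

2. Take constant functions whose value is uniform on $[-T,T]$, with total mass $T^{-p}$.

3. Put $z_{ej}^\pm=z_{ej}\pm\sum_Q\omega_{ejQ}\varphi_Q$. For each $e$, $j$, sign, and $t=1,2,4,\dots,T/2$, take the image of $\frac{\sigma}{t\sqrt m}(|\nu|\pm\nu)$ under $w\mapsto t(w_1+w_2z_{ej}^\pm)$. This part is absent if $T=1$.

The integral of $1+\|H\|_{C^s}^p$ over the first two parts is bounded. The third part occurs only if $r=r^*<s$, and then $\|z_{ej}^\pm\|_{C^s}\le C(b^{-1}+a^{-s})\le C/b$. There are $O(m/b)$ pairs $(e,j)$, so the integral over the third part is at most

$$C\sigma\sqrt m\,b^{-p-1}T^{p-1}\le Cb^{s-r^*}T^{p-1}\le C.\tag{IV.1}$$

The total mass $Z$ lies in $[1,C]$ and does not depend on $\omega$. Dividing by $Z$ gives an admissible law for $H$.

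*The law of the data.* Fix $x$. At most one $\varphi_Q(x')$ is nonzero, so the unordered pair $\{z_{ej}^+(x),z_{ej}^-(x)\}$ does not depend on $\omega$. The combined contribution of the two copies of $|\nu|$ to the law of $H(x)$ is therefore free of $\omega$.

By Lemma 4.1.1, the two copies of $\nu$ contribute the signed density

$$\frac\sigma{\sqrt m}(u_{2t}-u_t)(y)\sum_Q\omega_{ejQ}\psi_{ejQ}(x).$$

Summing over $e$, $j$ and $t$ gives $\theta_\omega(x)(u_T-u)(y)$. The first part contributes $\theta_\omega(x)u(y)$ in addition to a fixed density. Thus the conditional law of $Y$ given $X=x$ is

$$Z^{-1}\big[\Gamma_x(dy)+\theta_\omega(x)u_T(y)\,dy\big],\tag{IV.2}$$

where $\Gamma_x$ is a positive measure that does not depend on $\omega$. On $[-T,T]$ it satisfies $\Gamma_x(dy)\ge\frac12T^{-p-1}dy$.

For every $\omega$, one has $|\theta_\omega u_T|\le C\sigma\sqrt m\,T^{-2}$. Also $\sigma\sqrt m\,T^{p-1}\to0$, by (IV.1) if $r<s$ and directly if $r=s$. So $|\theta_\omega u_T|\le\frac14T^{-p-1}$ for large $n$, and (IV.2) defines a distribution of the data even when $\omega\notin\Omega$. Its regression function is $g_0+\mu\theta_\omega/Z$, with $g_0$ fixed.

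Suppose that one sign is changed. By Lemma 4.1.2 and (I.3), the chi-squared divergence for one observation is at most

$$C\frac{\sigma^2}m\,mb^d\,T^{p+1}\int u_T^2\le C\sigma^2b^dT^{p-2}\le Cc_*^2/n.$$

The Hellinger distance between the two laws of the sample is then at most $Cc_*$. Condition on the other signs and apply the Cauchy-Schwarz inequality. For every bounded statistic $V$, this gives

$$|\mathrm E[\omega_\iota V]|\le Cc_*(\mathrm EV^2)^{1/2},\tag{IV.3}$$

where expectations now include $\omega$.

*The risk.* The following form of Assouad's hypercube argument allows the plates to overlap. Given $\hat g$, put $\hat\theta=Z(\hat g-g_0)/\mu$. Let $\bar\theta$ be $\hat\theta$ clipped to $[-A\sigma,A\sigma]$, for a constant $A$. The dual form of Lemma 4.1.2 gives $\sum_\iota\langle\bar\theta,\psi_\iota\rangle^2\le Cmb^dA^2\sigma^2$. There are $O(b^{-d})$ indices, so (IV.3) yields

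$$\mathrm E\langle\bar\theta,\theta_\omega\rangle\le\frac{Cc_*\sigma}{\sqrt m}\sum_\iota\big(\mathrm E\langle\bar\theta,\psi_\iota\rangle^2\big)^{1/2}\le Cc_*A\sigma^2.$$

Separating the cases $|\theta_\omega|\le A\sigma$ and $|\theta_\omega|>A\sigma$ gives the pointwise inequality

$$\theta_\omega^2\le\theta_\omega\bar\theta+A\sigma|\hat\theta-\theta_\omega|1_\Omega+\frac{2\theta_\omega^4}{A^2\sigma^2}+2A^2\sigma^21_{\Omega^c}.$$

Now $\mathrm E\|\theta_\omega\|_2^2=c_0\sigma^2$ and $\mathrm E\theta_\omega(x)^4\le C\sigma^4$. Integrating and dividing by $\sigma^2$ gives

$$c_0\le Cc_*A+\frac A\sigma\,\mathrm E\big[1_\Omega\|\hat\theta-\theta_\omega\|_1\big]+\frac C{A^2}+2A^2\Pr(\Omega^c).$$

Choose $A$ large, then $c_*$ small, and then $n$ large. It follows that some $\omega\in\Omega$ has risk at least $c\sigma$, which is the required bound. □

Theorems 3.2.2 and 4.2.1 together prove Theorem 1.3.1.

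### 4.3 Asymptotic Comparison to the Standard Rates

The usual exponent $\alpha_0$ in (I.2) results from putting $r=0$ in the formula for $\alpha$. Since $r>0$ and $p<2$, one always has $\alpha>\alpha_0$. There are three cases.

1. If $r=s$ and $p\ge(2s+d)/(s+d)$, then $\alpha=s/(2s+d)$. Infinite variance does not change the exponent.
2. If $\beta\le0$, then $\alpha=1-1/p$. The whole function is estimated with the same exponent as a single mean.
3. If $r<s$ and $\beta>0$, then $\alpha$ is strictly smaller than both of these values. For $d=1$, this occurs exactly when $s>p+1$ and $p>\sqrt3$, and then $\alpha=s(p-1)/(sp+p^2-3)$.

| $d$ | $s$ | $p$ | $\alpha_0$ | $\alpha$ | $\min\{s/(2s+d),\gamma\}$ |
|---|---|---|---|---|---|
| 10 | 2 | 1.2 | 0.091 | 0.143 | 0.143 |
| 1 | 2 | 1.5 | 0.286 | 0.333 | 0.333 |
| 2 | 10 | 1.8 | 0.408 | 0.422 | 0.444 |

Table 4.1: One example of each of the three cases.

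## CHAPTER V. CONCLUSIONS AND FUTURE WORK

### 5.1 Conclusions

Under assumptions 1–3, the minimax exponent of integrated error has been found for every dimension, every smoothness and every $p\in(1,2)$. Smoothing responses of different sizes at different bandwidths improves on the usual infinite variance rate by a power of $n$.

For two derivatives and $L^1$ loss, this also answers the question of Kaukis (2016) about the best power, at the level of rates. The power $-1/(4+d)$ of the smoothed response rank, counted from the top, is minimax among all estimators, apart from a possible logarithm at $p=(4+d)/(2+d)$.

### 5.2 Future Work

Theorem 1.3.1 leaves a factor $n^{o(1)}$ undetermined, and the estimator of Chapter III requires the parameters of the class. Theorem 2.1.1 uses the smoothness of $S$, so it makes no claim about unsmoothed ranks. Rough design densities, estimation up to the boundary, and several observations of each random function also remain to be studied.
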